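# A Sharp Analysis of One Pass Training for Discrete Denoising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The image and music models of Campbell et al. (2022) were trained with an approximation to the continuous time ELBO that needs one network evaluation instead of two. We determine what this objective learns. Its unconstrained minimizer chooses the same jumps as the true reverse process, but takes its holding times from the forward process. The resulting error neither grows nor vanishes with the dimension. For every irreducible noising process stopped at time $\epsilon$, the worst case KL error in high dimension is $\frac12\log(1/\epsilon)+O(1)$. A bias is present for every non-stationary i.i.d. source with full support, and corrector steps do not remove it. The model generates only samples that are asymptotically plausible under the true process, but it can weight them very badly: a well separated set holding almost all of the data can be generated with probability $O(\sqrt\epsilon)$.

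## 1 Introduction

Continuous time denoising models for discrete data [1] corrupt each dimension with a Continuous Time Markov Chain (CTMC) and learn the rates of its time reversal. Their ELBO involves a noisy state $x$ and the state $\tilde x$ that follows it after one more corruption. Evaluating it directly requires running the network on both.

Campbell et al. [1, Appendix C.4] avoid this by using $\tilde x$ in both places. They observe that in $D$ dimensions one extra corruption amounts to a time shift of order $1/D$, which suggests that the substitution is harmless for large $D$. However, the generative process makes order $D$ jumps, and a small error in each could accumulate. We therefore ask which distribution is generated by a model that minimizes the one pass objective perfectly.

We answer this for every irreducible base rate. We first identify the minimizer, both for unrestricted rates and for the denoiser parameterization of [1]. We then find its worst case error up to an additive constant. Next, we show that its samples are overdispersed on i.i.d. data, with or without a corrector. Finally, we show that this fluctuation, which involves only about $\sqrt D$ dimensions, can change the weights of modes that differ in a constant fraction of all dimensions.

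The results also describe the role of holding times more generally. They measure what is lost by a model that knows exactly where to jump and copies from the forward process when to jump. The Appendix contains complete proofs.

## 2 Background on Continuous Time Denoising Models

The data have law $p_{\rm data}$ on $\mathcal X^D$, where $2\le|\mathcal X|<\infty$. Each dimension is noised independently with an irreducible rate matrix $R_b$. This covers the uniform, birth/death and Gaussian rates of [1]. A scalar noise schedule only reparameterizes time, so we take it to be 1.

Write $K_t=e^{tR_b}$, let $\pi$ be the stationary law, and let $z(a)=-R_b(a,a)$. The full process $X_t$ has marginals $q_t$, rate matrix $R$, exit rate $\mathcal Z(x)=\sum_d z(x^d)$ and jump kernel $r(y|x)=R(x,y)/\mathcal Z(x)$ for $y\ne x$. Its time reversal has rates and exit rate

$$\hat R_t(y,x)=R(x,y)\frac{q_t(x)}{q_t(y)},\qquad \lambda_t(y)=\sum_x\hat R_t(y,x).$$

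A sum along a row of reverse rates always runs over the $x\neq y$ with $R(x,y)>0$.

We consider two model classes. The *free class* allows any positive rates on these transitions. The *denoiser class* of [1] sets, for $x$ and $y$ differing in dimension $d$,

$$\hat R^\theta_t(y,x)=R_b(x^d,y^d)\sum_{a}p^\theta_{0|t}(x_0^d=a\mid y)\,\frac{K_t(a,x^d)}{K_t(a,y^d)},\tag{1}$$

where the denoiser may output arbitrary probability vectors. Both classes contain $\hat R$ [1, Proposition 3].

Training and sampling use the interval $[\epsilon,T]$. With $x\sim q_t$ and $\tilde x\sim r(\cdot|x)$, the negative ELBO is, up to a constant,

$$\mathcal L_{\rm CT}=\int_\epsilon^T\mathbb E\Big[\sum_{x'}\hat R^\theta_t(x,x')-\mathcal Z(x)\log\hat R^\theta_t(\tilde x,x)\Big]dt.$$

The one pass objective changes the first term:

$$\mathcal L_{\rm eCT}=\int_\epsilon^T\mathbb E\Big[\sum_{x'}\hat R^\theta_t(\tilde x,x')-\mathcal Z(x)\log\hat R^\theta_t(\tilde x,x)\Big]dt.$$

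We compare positive vectors of rates using $\ell(\mathbf a,\mathbf b)=\sum_x\big(a_x\log(a_x/b_x)-a_x+b_x\big)$.

## 3 The One Pass Model

### 3.1 The Minimizer and Its Holding Times

Let $\psi_t(y)=\sum_xq_t(x)r(y|x)$ be the law of $\tilde x$, and put $c_t(y)=q_t(y)/\psi_t(y)$.

**Proposition 1.** *In either class, $\mathcal L_{\rm eCT}$ is minimized by the rates $\hat R^\star$ whose row at $(t,y)$ is the unique admissible minimizer of $\mathbf b\mapsto\ell(c_t(y)\hat R_t(y,\cdot),\mathbf b)$. In the free class,*

$$\hat R^\star_t(y,x)=c_t(y)\hat R_t(y,x),\qquad \sum_x\hat R^\star_t(y,x)=\mathbb E[\mathcal Z(x)\mid\tilde x=y].$$

*In both classes, every row satisfies*

$$\ell(\hat R,\hat R^\star)\le\lambda\,(c-1-\log c),\qquad \sum_x\frac{(\hat R-\hat R^\star)^2}{\hat R^\star}\le\lambda\,\frac{(c-1)^2}{c}.\tag{2}$$

Multiplying a row by $c$ leaves the destination of a jump unchanged and alters only the holding time. For uniform noise, the free minimizer leaves every state at the same rate. The true reversal instead moves faster from states that look noisier than is usual at time $t$.

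Let $\mathbb Q$ be the law of the true reverse process from $T$ to $\epsilon$. Let $\mathbb P$ be the law of the chain with rates $\hat R^\star$, started from $q_T$ and simulated exactly, and let $p^\star_\epsilon$ be its final marginal. The objective is then the only source of error, and $\mathrm{KL}(\mathbb Q\|\mathbb P)$ equals the excess of $\mathcal L_{\rm CT}$ at $\hat R^\star$ over its minimum. Unless a class is specified, our results hold for both.

### 3.2 Constant Exit Rates

For uniform noise, the error is controlled by the entropy of the number of corruptions. Let $H(m)$ be the entropy of a Poisson variable with mean $m$.

**Proposition 2.** *Suppose $z(a)=z$ for all $a$. For every $D$ and $p_{\rm data}$,*

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le H(DzT)-H(Dz\epsilon)\le\min\Big\{\log\frac T\epsilon,\ \frac12\log\Big(2\pi e\big(DzT+\tfrac1{12}\big)\Big)\Big\}.$$

The music experiment of [1] has $T/\epsilon=100$, so there the bound is less than 4.7 nats per sequence.

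### 3.3 Error Bound

Our first theorem gives the worst case error for a general base rate.

**Theorem 1.** *There is a constant $C_0$, depending only on $R_b$, such that the following hold for all $0<\epsilon\le1/6$ and $T\ge1$.*

*(i) For all sufficiently large $D$,*

$$\tfrac12\log\tfrac1\epsilon-C_0\ \le\ \sup_{p_{\rm data}}\mathrm{KL}(q_\epsilon\|p^\star_\epsilon)\ \le\ \sup_{p_{\rm data}}\mathrm{KL}(\mathbb Q\|\mathbb P)\ \le\ \tfrac12\log\tfrac1\epsilon+C_0 .$$

*(ii) $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is bounded uniformly over $D$ and $p_{\rm data}$.*

The dimension cancels because a time shift of order $1/D$ typically changes $q_t$ by a relative amount of order at most $D^{-1/2}$. Each jump then costs $O(1/D)$ nats, and there are order $D$ jumps. The lower bound shows that this cost remains in the generated samples after the path is discarded.

Part (ii) implies that any event whose probability tends to zero under the true process also has vanishing probability under the model. Part (i) gives the converse. The two processes thus have the same typical sets, and we next study how they differ within those sets.

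## 4 Sampling from the One Pass Model

### 4.1 Independent Dimensions

For a law $\mu$ on $\mathcal X$, with dots denoting time derivatives, define

$$\mu_t=\mu K_t,\quad g_t=\frac{\dot\mu_t}{\mu_t},\quad I(t)=\mu_t(g_t^2),\quad\zeta(t)=\mu_t(z),\quad v_t(y)=\frac1{\sqrt D}\sum_dg_t(y^d).$$

Here $I$ is the Fisher information that one dimension carries about $t$, and $\zeta$ is its mean jump rate. The statistic $v_t$ measures how much noisier than expected a state looks.

**Theorem 2.** *Let $p_{\rm data}=\mu^{\otimes D}$, where $\mu\ne\pi$ is strictly positive, and let $0<\epsilon<T$. As $D\to\infty$, $v_\epsilon$ converges in law to $\mathcal N(0,I(\epsilon))$ under $q_\epsilon$ and to $\mathcal N(0,\sigma^2(\epsilon))$ under $p^\star_\epsilon$, where*

$$\sigma^2(s)=I(s)+2\int_s^T\frac{I(t)^2}{\zeta(t)}\exp\Big(2\int_s^t\frac{I}{\zeta}\Big)dt.\tag{3}$$

*In particular, $\liminf_D\|p^\star_\epsilon-q_\epsilon\|_{\rm TV}>0$.*

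The ratio $\sigma^2/I$ is close to 1 when $\int I/\zeta$ is small. Increasing $D$ shortens the time between jumps but has no effect on this quantity.

### 4.2 Predictor-Corrector

The corrector of [1] uses the sum of the forward and learned reverse rates. Running it continuously at relative speed $\gamma_t$ gives the rates $\hat R^\star_t+\gamma_t(R+\hat R^\star_t)$.

**Proposition 3.** *In the setting of Theorem 2, let $\gamma_t\ge0$ be bounded, piecewise continuous and independent of $D$. Let $\hat\mu$ be the empirical law of the $D$ generated symbols. Then $\sqrt D(\hat\mu-\mu_\epsilon)$ converges in law to a centered Gaussian. Its covariance exceeds the correct covariance $\operatorname{diag}(\mu_\epsilon)-\mu_\epsilon\mu_\epsilon^\top$ by a non-zero positive semidefinite matrix.*

### 4.3 Mode Weights

The sampler of [1] ends by replacing each dimension with its most likely clean value. One might expect this to remove an error that only concerns the amount of remaining noise. We show that it need not, even if the last step uses the exact denoiser. Write $\mathrm{den}_t(y)$ for the dimension-wise argmax of the true posterior of $X_0$ given $X_t=y$.

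**Theorem 3.** *There is a constant $C_1$, depending only on $R_b$, with the following property. Let $0<\epsilon\le1/6$ and $0<w\le1/2$. There are $\delta>0$, distributions $p_{\rm data}$ on $\mathcal X^D$ for all large $D$, and subsets $A$ of their supports, such that for every $T\geq1$:*

1. *distinct points of the support differ in at least $\delta D$ dimensions, and $p_{\rm data}(A)\to1-w$;*
2. *$\mathbb P\big(\mathrm{den}_\epsilon(X_\epsilon)\in\operatorname{supp}p_{\rm data}\big)\to1$;*
3. *$\limsup_D\mathbb P\big(\mathrm{den}_\epsilon(X_\epsilon)\in A\big)\le C_1\sqrt{\epsilon\log(2/w)}$.*

For small $\epsilon$, a set containing 99% of the data can therefore receive less than 1% of the samples, although almost every sample is a valid datapoint. In our construction the reverse process commits to a datapoint during a short time window, and $v_t$ determines which group of datapoints it chooses from. Overdispersion of $v_t$ sends it to the rare groups.

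The exponent of $\epsilon$ cannot be improved uniformly in $w$. By Theorem 1(i) and data processing, for large $D$ an event of $q_\epsilon$-probability $1-w$ has $p^\star_\epsilon$-probability at least a constant times $\epsilon^{1/(2-2w)}$.

### 4.4 Inexact Training and Initialization

These conclusions survive approximate minimization and initialization from the reference distribution.

**Proposition 4.** *(a) Fix $\epsilon$ and $T$. Suppose a sequence of models in the denoiser class has $\mathcal L_{\rm eCT}$ within $o(1)$ of its minimum as $D\to\infty$. Then their path laws $\mathbb P^\theta$, started from $q_T$, satisfy $\|\mathbb P^\theta-\mathbb P\|_{\rm TV}\to0$.*

*(b) Start the chain with rates $\hat R^\star$ from $\pi^{\otimes D}$ at a time $T_D$ with $\log D\ll T_D\ll\sqrt D$. Then Theorem 1(i) and Theorem 3 still hold, and Theorem 2 holds with $T=\infty$ in (3).*

## 5 Related Work

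The one pass objective was introduced as an approximation in [1]. Later work obtained exact objectives that also need a single evaluation [2, 3, 4], and the minimizers of the exact ELBO in several parameterizations are described in [5]. We are not aware of earlier work on the minimizer of $\mathcal L_{\rm eCT}$ or on the distribution it generates.

Convergence results such as [8, 9] take the error in the learned rates as an input. Theorem 1 determines that error at the optimum of $\mathcal L_{\rm eCT}$ and shows that it can persist in the output. The bound in [1, Theorem 1] assumes that each row of rates has $\ell^1$ error bounded independently of $D$. For the data in Theorem 2, equation (11) below shows that this error is typically of order $\sqrt D$, so that bound does not apply.

Amin et al. [6] and Li et al. [7] decompose the ELBO into terms for when and where to jump. Our results give the sharp worst case cost of replacing the total exit rate by its forward counterpart. For uniform noise, the free minimizer has both the correct jump kernel and the correct Poisson law of jump times, yet it is biased. The method of [6] avoids this by conditioning the network on event counts.

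Our proofs use several established ideas. Theorem 1(ii) follows the relative entropy method [10, 11]. The Gaussian limits follow the fluctuation theory of density dependent chains [12], and martingale properties of the score are used for a different purpose in [9]. Theorem 3 uses soft covering [13] and random codebooks with a narrow transition window, which Xun and Price [14] used to prove query lower bounds for Gaussian diffusion.

## 6 Demonstrative Examples

Both examples use $\mathcal X=\{0,1\}$ with flips at rate 1, and can be solved in closed form.

**Parity.** Let $p_{\rm data}$ be uniform on strings of even parity. All neighbors of a given state have the same probability under $q_t$, so $c\hat R=R$. These are the true reverse rates for uniform data, so they lie in both classes. The one pass model thus learns exactly the same rates as it would from uniform data.

**Biased bits.** Let the data be i.i.d. bits, and let $u_t=\mu_t(1)$. The number of ones should have variance $Du_\epsilon(1-u_\epsilon)$. In the covariance equation (13) below, the true reverse drift coefficient is $2-1/(u_t(1-u_t))$. The one pass term adds $1/(u_t(1-u_t))-4$, leaving $-2$, the coefficient of the forward process. With a corrector, the drift coefficient is $-2(1+2\gamma_t)$ and the noise rate is $1+2\gamma_t$. The limiting Gaussian for the count, scaled by $\sqrt D$, therefore has variance

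$$\frac14-\Big(\frac12-u_T\Big)^2\exp\Big(-4\int_\epsilon^T(1+2\gamma_t)\,dt\Big).$$

For large $T$, the samples have the correct proportion of ones but the fluctuations of pure noise. If $u_\epsilon=0.01$, the variance is about 25 times too large. Increasing the corrector speed only moves it closer to $1/4$.

## 7 Discussion

We have characterized the model learned by the one pass objective. Its ELBO loss per dimension vanishes, so the bias would be hard to detect in bits per dimension. Its total variation error can nevertheless be close to one. The exact single evaluation objectives of [2, 3, 4] do not have this bias.

Our results concern the population objective, so they do not conflict with the small empirical advantage of $\mathcal L_{\rm eCT}$ reported in [1]. We have not analyzed the auxiliary cross-entropy term used there, and masking is excluded because it is not irreducible. The lower bounds take $D\to\infty$ with the alphabet and $\epsilon$ fixed. The distributions in Theorem 3 are constructed to expose the bias, and we do not know how strongly natural datasets do so.

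# Appendix

Section A collects the standard facts that we need. Section B proves the results in the order in which they were stated.

## A Primer on Entropy and Martingales for CTMCs

All chains run from $T$ downwards. Suppose two chains have the same initial law and rates $G,G'$ with the same support. Girsanov's formula gives their path divergence as

$$\mathbb E\int\ell\big(G_t(X_t,\cdot),G'_t(X_t,\cdot)\big)\,dt,\tag{4}$$

with the expectation under the first chain. We also use

$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f,\qquad P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{5}$$

By the second inequality, if $\mathrm{KL}(P\|Q)$ stays bounded along a sequence, convergence to zero in $Q$-probability implies convergence to zero in $P$-probability. We call this *contiguity*.

Write $Gf(y)=\sum_xG(y,x)(f(x)-f(y))$. For $f_t$ differentiable in time, the *drift* of $f_t(X_t)$ is $G_tf_t-\dot f_t$, and

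$$M_t=f_t(X_t)-f_T(X_T)-\int_t^T(G_sf_s-\dot f_s)(X_s)\,ds$$

is a martingale as $t$ decreases.

**Lemma 1.** *Consider chains indexed by $D$, on bounded time intervals, with exit rates $O(D)$. Let $f$ be vector valued with jumps of size $O(D^{-1/2})$. Suppose the final predictable quadratic variation of $M$ converges in probability to a constant matrix $\Sigma$. Then the final value of $M$ converges in law to $\mathcal N(0,\Sigma)$, asymptotically independently of variables known at the start.*

*Proof.* For a vector $u$, the process

$$\exp\Big(iu\cdot M_t-\int_t^T\sum_xG_s(X_s,x)\big(e^{iu\cdot\Delta f}-1-iu\cdot\Delta f\big)ds\Big),\qquad\Delta f=f_s(x)-f_s(X_s),$$

is a martingale. The integral is bounded uniformly in $D$, and by Taylor expansion its final value tends in probability to $-u^\top\Sigma u/2$. Hence the final characteristic function of $M$, conditional on the starting information, tends to $e^{-u^\top\Sigma u/2}$ in $L^1$. ∎

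## B Proofs

### B.1 Proof of Proposition 1

We have $q_t(x)r(y|x)\mathcal Z(x)=q_t(x)R(x,y)=\psi_t(y)c_t(y)\hat R_t(y,x)$. Therefore

$$\mathcal L_{\rm eCT}=\int_\epsilon^T\sum_y\psi_t(y)\,\ell\big(c_t(y)\hat R_t(y,\cdot),\hat R^\theta_t(y,\cdot)\big)\,dt+\text{const}.$$

Each row can be optimized separately, and $\ell$ is strictly convex in its second argument. In the denoiser class the admissible rows form a compact convex set of positive vectors, so there is a unique minimizer. In the free class the minimizer is $c\hat R$. Its row sum is $\sum_xq_t(x)r(y|x)\mathcal Z(x)/\psi_t(y)$, as claimed.

For (2), let $\mathbf a$ be the true row and $\mathbf b$ the minimizing row. Put $\rho=\lambda^{-1}\sum b_x$ and $W=\lambda^{-1}\sum a_x^2/b_x$. The segment from $\mathbf b$ to $\mathbf a$ is admissible, so optimality gives $\sum_x(1-ca_x/b_x)(a_x-b_x)\ge0$. Together with Cauchy–Schwarz, this gives

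$$\frac1\rho\le W\le\frac{1+c-\rho}{c}.$$

Thus $(\rho-1)(\rho-c)\le0$, so $\rho$ lies between $1$ and $c$. Jensen's inequality and $\log(1+s)\le s$ give

$$\lambda^{-1}\ell(\mathbf a,\mathbf b)\le\log W-1+\rho\le c-1-\log c.$$

Finally,

$$\lambda^{-1}\sum_x\frac{(a_x-b_x)^2}{b_x}=W-2+\rho\le\frac{(c-1)(\rho-1)}c\le\frac{(c-1)^2}c.\qquad∎$$

### B.2 Proof of Proposition 2

Here and below, let $\Gamma_t=\mathbb E_{q_t}\ell(\hat R_t,\hat R^\star_t)$. By (4), $\mathrm{KL}(\mathbb Q\|\mathbb P)=\int_\epsilon^T\Gamma_t\,dt$.

Since $\mathcal Z=Dz$ is constant, $q_t\lambda_t=Dz\,\psi_t$. So (2) gives $\Gamma_t\le Dz\,\mathrm{KL}(\psi_t\|q_t)$.

Let $N$ be Poisson with mean $m=Dzt$. Applying $r$ to the data $N$ times gives $q_t$, and applying it $N+1$ times gives $\psi_t$. By data processing,

$$\mathrm{KL}(\psi_t\|q_t)\le\mathrm{KL}\big(\mathrm{Law}(N+1)\,\|\,\mathrm{Law}(N)\big)=\mathbb E\log\frac{N+1}m=H'(m).$$

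The last equality follows by differentiating $H(m)=m-m\log m+\mathbb E\log N!$. Integration proves the first inequality.

Jensen's inequality gives $H'(m)\le\log(1+1/m)\le1/m$, which yields the bound $\log(T/\epsilon)$. For the other bound, $H(m)$ is the differential entropy of $N$ plus an independent uniform variable on $[0,1]$. This is at most the entropy of a Gaussian with variance $m+1/12$. ∎

### B.3 Proof of Theorem 1

**Preliminary estimates.** Until we turn to small $t$ below, constants depend only on $R_b$ and $\epsilon$ and are uniform in $t\ge\epsilon$.

By irreducibility, the entries of $K_t$ are bounded below on $[\epsilon,\infty)$. By (1), each row in the denoiser class, including the true row, has between $D$ and $|\mathcal X|D$ entries, all in $[1/C,C]$. Define

$$V_t(y)=\lambda_t(y)-\mathcal Z(y)=\partial_t\log q_t(y),$$

where the equality is the Kolmogorov forward equation. We have $\mathcal Z\asymp D$, and $\mathcal Z$ changes by $O(1)$ in one jump. Hence

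$$\frac1{c_t(y)}=\sum_x\frac{\hat R_t(y,x)}{\mathcal Z(x)}=1+\frac{V_t(y)}{\mathcal Z(y)}+O(D^{-1}),\qquad \frac1C\le c_t(y)\le C.\tag{6}$$

In particular, the entries of $\hat R^\star$ are bounded above and below in both classes.

Differentiating $q_t(y)=\sum_{x_0}p_{\rm data}(x_0)\prod_dK_t(x_0^d,y^d)$ gives

$$V_t(X_t)=\mathbb E[U\mid X_t],\qquad U=\sum_d(\partial_t\log K_t)(X_0^d,X_t^d).$$

Given $X_0$, the summands of $U$ are independent, bounded and centered. Hoeffding's and Jensen's inequalities therefore give

$$\mathbb E_{q_t}\exp\big(V_t^2/(CD)\big)\le2.\tag{7}$$

**Part (ii).** By (2), (6) and the bounds on the entries,

$$\ell(\hat R^\star,\hat R)\le\sum_x\frac{(\hat R-\hat R^\star)^2}{\hat R}\le CD(c-1)^2\le C\big(1+V^2/D\big).$$

Let $\mathcal K(t)$ be the divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ restricted to $[t,T]$. It dominates the divergence between the marginals at $t$. Combining (4), (5) and (7),

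$$\mathcal K(t)\le C\int_t^T\big(1+\mathcal K(s)\big)\,ds.$$

Grönwall's inequality gives $\mathcal K(\epsilon)\le e^{CT}$.

**Upper bound in (i).** If $s=1/c-1$, then $c-1-\log c=s^2/2+O(|s|^3)$. By (6) and $\lambda=\mathcal Z+V$,

$$\lambda(c-1-\log c)=\frac{V^2}{2\mathcal Z}+O\Big(\frac{1+|V|}D+\frac{|V|^3}{D^2}\Big).$$

By (7), the remainder has expectation $O(D^{-1/2})$. Conditional Jensen gives $\mathbb E[V^2/\mathcal Z(X_t)]\le\mathbb E[U^2/\mathcal Z(X_t)]$.

Let $I_a,\zeta_a$ be the functions $I,\zeta$ of Section 4.1 for the point mass at $a$. Given $X_0=x_0$, the variable $U$ has variance $\sum_dI_{x_0^d}$ and fourth moment $O(D^2)$. The variable $\mathcal Z(X_t)$ has mean $\sum_d\zeta_{x_0^d}$ and variance $O(D)$. By Cauchy–Schwarz, replacing $\mathcal Z(X_t)$ by this mean changes $\mathbb E[U^2/\mathcal Z\mid X_0]$ by $O(D^{-1/2})$. Thus (2) gives

$$\Gamma_t\le\frac12\max_a\frac{I_a(t)}{\zeta_a(t)}+O(D^{-1/2})\qquad\text{uniformly in }t\ge\epsilon.\tag{8}$$

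For the rest of this proof, constants depend only on $R_b$. We have $I_a(t)=\sum_{a'}\dot K_t(a,a')^2/K_t(a,a')$. Suppose $a'$ is at directed graph distance $k\ge1$ from $a$. The power series of $K_t(a,a')$ then starts with $\alpha t^k$ for some $\alpha>0$, and its term in $I_a$ is $k^2\alpha t^{k-2}(1+O(t))$. For $k=1$ we have $\alpha=R_b(a,a')$. The term $a'=a$ is bounded.

Hence $I_a=z(a)/t+O(1)$ and $\zeta_a=z(a)+O(t)$. Also $I_a>0$, because $\dot K_t=R_bK_t$ and $K_t$ is invertible. It follows that

$$\frac{I_a(t)}{\zeta_a(t)}=\frac1t+O(1),\qquad I_a(t)\asymp\frac1t,\qquad 0<t\le1.\tag{9}$$

As $t\to\infty$, $I_a$ decays exponentially. Integrating (8) proves the upper bound. The middle inequality in (i) is data processing.

**Lower bound in (i).** We use Theorem 2, whose proof does not rely on this lower bound. Take $\mu=K_\epsilon(a,\cdot)$ for any symbol $a$, so that $I(t)=I_a(t+\epsilon)$ and $\zeta(t)=\zeta_a(t+\epsilon)$.

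For $s\in\{\epsilon,2\epsilon\}$, put $s'=s+\epsilon\le1/2$. By (3) and (9),

$$\sigma^2(s)\ge\frac1C\int_{s'}^1\frac1{t^2}\Big(\frac t{s'}\Big)^2dt\ge\frac1{2Cs'^2},\qquad\text{so}\qquad F(s):=\frac{\sigma^2(s)}{I(s)}\ge\frac1{C'\epsilon}.\tag{10}$$

KL divergence decreases under the map $v_\epsilon$ and is jointly lower semicontinuous under weak convergence. For $p_{\rm data}=\mu^{\otimes D}$ we conclude that

$$\liminf_D\mathrm{KL}(q_\epsilon\|p^\star_\epsilon)\ge\tfrac12\big(\log F(\epsilon)+F(\epsilon)^{-1}-1\big)\ge\tfrac12\log\tfrac1\epsilon-C''.\qquad∎$$

### B.4 Proof of Theorem 2

From now on, constants may depend on all fixed parameters, but not on $D$.

Let $B_t(a,a')=R_b(a',a)\mu_t(a')/\mu_t(a)$, for $a\neq a'$, define the one dimensional reverse generator. It satisfies $\mu_tB_t=-\dot\mu_t$. We need the following relations:

$$B_tg_t=\dot g_t,\qquad\mu_t(\dot g_t)=-I,\qquad\sum_{a\ne a'}\mu_t(a)B_t(a,a')\big(g_t(a')-g_t(a)\big)^2=-\dot I,\qquad I^2\le-\zeta\dot I.$$

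For the first, differentiate $g_t(a)=\sum_{a'\ne a}B_t(a,a')-z(a)$, using $\dot B_t(a,a')=B_t(a,a')(g_t(a')-g_t(a))$. For the second, differentiate $\mu_t(g_t)=0$. The sum in the third equals

$$\mu_t(B_tg_t^2)-2\mu_t(g_tB_tg_t)=-\dot\mu_t(g_t^2)-2\mu_t(g_t\dot g_t)=-\dot I.$$

The fourth is Cauchy–Schwarz applied to $-I=\mu_t(B_tg_t)$, since the off-diagonal weights $\mu_t(a)B_t(a,a')$ sum to $\zeta$.

We prove a statement general enough to be reused for Theorem 3. Fix $h\ge0$ and probability weights $w_{-1},w_0,w_1$. For large $D$, define

$$m_{j,t}=\mu_{t+jh/\sqrt D}^{\otimes D},\qquad m_t=\sum_jw_jm_{j,t},\qquad\omega_{j,t}(y)=\frac{w_jm_{j,t}(y)}{m_t(y)}.$$

**Lemma 2.** *Let $\mu$ be strictly positive, and let $t_D\in[\epsilon,T]$ tend to $t_*$. Suppose $\|q_{t_D}-m_{t_D}\|_{\rm TV}\le D^{-4}$. Then under $\mathbb P$, possibly on an enlarged space,*

$$v_{t_D}(X_{t_D})=N_D+E_D,\qquad N_D\Rightarrow\mathcal N(0,\sigma^2(t_*)),\qquad|E_D|\le hI(t_D).$$

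*Proof.* The laws $m_t$ follow the forward process, so the total variation hypothesis holds at every $t\in[t_D,T]$. All estimates below are uniform on this interval.

*Typical states.* Call $y$ typical at time $t$ if its empirical law is within $D^{-0.4}$ of $\mu_t$, and $|q_t/m_t-1|\le1/D$ at $y$ and all its Hamming neighbors.

By Hoeffding's inequality, the first condition fails with $m_t$-probability $e^{-\Omega(D^{0.2})}$. The set $\{|q_t/m_t-1|>1/D\}$ has $m_t$-mass at most $2D^{-3}$. Ratios of $m_t$ between neighbors are bounded, so the neighbors of this set have mass $O(D^{-2})$. Hence atypical states have $q_t$-probability $O(D^{-2})$.

*True rates.* Let $y$ be typical, so that $v=v_t(y)=O(D^{0.1})$. Put $\bar h=h\sum_jj\,\omega_{j,t}(y)\in[-h,h]$. Since $m_t(x)/m_t(y)=\sum_j\omega_{j,t}(y)\,m_{j,t}(x)/m_{j,t}(y)$, Taylor expansion gives, for a jump in dimension $d$,

$$\hat R_t(y,x)=B_t(y^d,x^d)\Big[1+\frac{\bar h}{\sqrt D}\big(g_t(x^d)-g_t(y^d)\big)+O(D^{-1})\Big].$$

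Typicality gives $\dot v=\sqrt D(-I+O(D^{-0.4}))$ and $\mathcal Z=D(\zeta+O(D^{-0.4}))$. Sum the last display over $x$, first with weight 1 and then with weight $v_t(x)-v_t(y)$. The relations above give

$$V=\sqrt D\big(v-\bar hI+O(D^{-0.4})\big),\qquad\hat Rv=\dot v-\bar h\dot I+O(D^{-0.4}).$$

Substituting into (6),

$$\sqrt D\,(c-1)=-\frac{v-\bar hI}{\zeta}+O(D^{-0.3}).\tag{11}$$

*Learned rates.* We claim that $\hat R^\star=c\hat R$ at typical states for large $D$, also in the denoiser class. It suffices to show that $c\hat R$ is admissible.

In dimension $d$, its entries have the form $B_t(y^d,a)(1+\eta_a)$ with $\eta_a=O(D^{-0.4})$. Set $\eta_a=0$ for the remaining symbols, including $a=y^d$. Define the row vector $\nu=((1+\eta)\mu_t)K_t^{-1}$, where the inner product of vectors is taken entrywise. Then $\nu=\mu+O(D^{-0.4})$ is positive. The probability vector $a\mapsto\nu(a)K_t(a,y^d)/(\nu K_t)(y^d)$ produces the required entries in (1), which proves the claim.

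At typical states, the drift of $v$ under $\mathbb P$ is therefore

$$(\hat Rv-\dot v)+(c-1)\hat Rv=\frac I\zeta v+\bar h\Big(-\dot I-\frac{I^2}\zeta\Big)+O(D^{-0.3}).\tag{12}$$

Its quadratic variation rate is $-\dot I+O(D^{-0.4})$. At atypical states, the errors in both formulas are $O(\sqrt D)$. The time integrals of the absolute errors thus tend to zero in $L^1(\mathbb Q)$. By Theorem 1(ii) and contiguity, they tend to zero in $\mathbb P$-probability.

*Integration.* Let $\Phi(t)=\exp\int_{t_D}^tI/\zeta$. Then $\Phi\cdot(-\dot I-I^2/\zeta)=-(I\Phi)'$, which is non-negative by the fourth relation. Applying the martingale decomposition to $\Phi v$ gives

$$v_{t_D}(X_{t_D})=\Phi(T)v_T(X_T)-\int_{t_D}^T\bar h\,(I\Phi)'\,dt+M+o_{\mathbb P}(1),$$

where $M$ has predictable quadratic variation $\int_{t_D}^T(-\dot I)\Phi^2dt+o_{\mathbb P}(1)$.

At the start of the chain, draw a label $J'$ with probabilities $\omega_{j,T}(X_T)$. Under $m_{j,T}$, the mean of $v_T$ is $jhI(T)+o(1)$. The central limit theorem therefore gives $v_T(X_T)-J'hI(T)\Rightarrow\mathcal N(0,I(T))$. Put

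$$E_D=J'hI(T)\Phi(T)-\int_{t_D}^T\bar h\,(I\Phi)'\,dt.$$

Since $I\Phi$ is non-increasing, $|E_D|\le hI(t_D)$. By Lemma 1, the remaining terms converge to a centered Gaussian whose variance is the limit of

$$I(T)\Phi(T)^2+\int_{t_D}^T(-\dot I)\Phi^2dt=I(t_D)+2\int_{t_D}^T\frac{I^2}\zeta\Phi^2dt.$$

This limit is $\sigma^2(t_*)$. ∎

For Theorem 2, take $h=0$ and $t_D=\epsilon$. The limit under $q_\epsilon$ is the ordinary central limit theorem. Since $\mu\ne\pi$, we have $\dot\mu_t=\mu R_bK_t\ne0$. Hence $I>0$ and $\sigma^2(\epsilon)>I(\epsilon)$. The two limiting Gaussians assign different probabilities to some interval, which proves the total variation claim. ∎

### B.5 Proof of Proposition 3

The chain with exact rates $\hat R+\gamma(R+\hat R)$ has marginals $q_t$, because $q_t(R+\hat R_t)=0$ [1, Proposition 4]. Convexity and homogeneity of $\ell$ give

$$\ell\big((1+\gamma)\hat R^\star+\gamma R,\ (1+\gamma)\hat R+\gamma R\big)\le(1+\gamma)\,\ell(\hat R^\star,\hat R).$$

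So the proof of Theorem 1(ii) applies to the two corrected chains. We may therefore discard atypical states exactly as in Lemma 2, with $h=0$.

Treat laws as column vectors. Let $\hat\mu_t$ be the empirical law of $X_t$, let $\xi_t=\sqrt D(\hat\mu_t-\mu_t)$, and let $L_t=(1+\gamma_t)B_t+\gamma_tR_b$. Under the exact rates, $\xi$ has drift $L^\top\xi$. By (11) and $v=g^\top\xi$, using $\hat R^\star$ adds the drift

$$(1+\gamma)(c-1)\sqrt D\,B^\top\hat\mu=k\,\dot\mu g^\top\xi+o(1),\qquad k=\frac{1+\gamma}\zeta.$$

Since $c\to1$ at typical states, the quadratic variation rate of $\xi$ has the same deterministic limit $\mathsf N_t$ for both chains.

Put $\mathsf A=L^\top+k\dot\mu g^\top$, and let $\Psi_t$ be the invertible propagator of this linear drift from $t$ down to $\epsilon$. Applying Lemma 1 to $\Psi_t\xi_t$ gives $\xi_\epsilon\Rightarrow\mathcal N(0,\Sigma^\star_\epsilon)$, where

$$-\dot\Sigma^\star=\mathsf A\Sigma^\star+\Sigma^\star\mathsf A^\top+\mathsf N,\qquad\Sigma^\star_T=\Sigma_T,\qquad\Sigma_t:=\operatorname{diag}(\mu_t)-\mu_t\mu_t^\top.\tag{13}$$

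The exact chain has multinomial counts at every time. The same argument thus shows that $\Sigma$ solves (13) with $L^\top$ in place of $\mathsf A$. Subtract the two equations and use $\Sigma g=\dot\mu$. The difference $\Sigma^\star-\Sigma$ solves (13) with source $2k\dot\mu\dot\mu^\top$ and value zero at $T$. Hence

$$\Sigma^\star_\epsilon-\Sigma_\epsilon=2\int_\epsilon^Tk_t\,(\Psi_t\dot\mu_t)(\Psi_t\dot\mu_t)^\top dt,$$

which is positive semidefinite and non-zero. ∎

### B.6 Proof of Theorem 3

Fix a symbol $a_0$ and set

$$\mu=K_\epsilon(a_0,\cdot),\quad t_*=2\epsilon,\quad t_\pm=t_*\pm D^{-1/4},\quad L=\log\frac2w,\quad h=\sqrt{L/I(t_*)}.$$

Define $m_{j,t}$ as in B.4, with $w_0=1-w$ and $w_{\pm1}=w/2$. Call a quantity *negligible* if it is $e^{-\Omega(\sqrt D)}$.

**Random codebooks.** Let $\chi(t)=\sum_a\mu(a)\mathrm{KL}(K_t(a,\cdot)\|\mu_t)$ be the mutual information per dimension. With $f_a=K_t(a,\cdot)/\mu_t$, differentiation gives

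$$\dot\chi=-\sum_a\mu(a)\sum_{a'\ne a''}\mu_t(a')R_b(a',a'')\,\ell\big(f_a(a'),f_a(a'')\big).$$

If this vanished, irreducibility would make every $f_a$ constant. All rows of $K_t$ would then coincide, contradicting invertibility. So $\dot\chi<0$ for $t>0$.

Let $n=\lceil e^{D\chi(t_*)}\rceil$. For each $j$, draw $n$ independent words $x_{j,k}\sim m_{j,0}$. Choose an index $(J,k_0)$ with probability $w_J/n$, put $X_0=x_{J,k_0}$, and run the forward process. Define

$$\imath_t=\log\frac{K_t^{\otimes D}(X_0,X_t)}{m_{J,t}(X_t)}.$$

Given $J$, and averaging over codebooks, this is a sum of $D$ independent bounded variables with total mean $D\chi(t)+O(\sqrt D)$. Take $\eta>0$ small and $\Lambda=\eta D^{3/4}$. By Hoeffding's inequality, except with negligible probability,

$$\imath_{t_+}\le\log n-\Lambda,\qquad\imath_{t_-}\ge\log n+3\Lambda,\qquad\imath_\epsilon\ge\log n+3\eta D.$$

**Covering.** The soft covering bound [13] gives

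$$\mathbb E\Big\|\frac1n\sum_kK_{t_+}^{\otimes D}(x_{j,k},\cdot)-m_{j,t_+}\Big\|_{\rm TV}\le\Pr(\imath_{t_+}>\log n-\Lambda\mid J=j)+\tfrac12e^{-\Lambda/2}.$$

To verify it, split each likelihood ratio $K_{t_+}^{\otimes D}(x_{j,k},y)/m_{j,t_+}(y)$ according to whether it exceeds $ne^{-\Lambda}$. The large parts contribute at most the first term. The average of the small parts has variance at most $e^{-\Lambda}$, which gives the second. Both terms are negligible.

**Decoding and separation.** Let $O_t$ be the posterior odds against the true index, given the codebooks and $X_t$. The other words are independent of $(J,X_0,X_t)$, so

$$\mathbb E[O_t\mid J,X_0,X_t]\le ne^{-\imath_t}Y,\qquad Y=\frac{m_t(X_t)}{w_Jm_{J,t}(X_t)},\qquad\mathbb EY=3.$$

Apply Markov's inequality to $Y$ and then to $O_t$. Except with negligible probability, $O_{t_-}\le e^{-\Lambda}$ and $O_\epsilon\le e^{-\eta D}$.

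Let $\kappa>0$ be the smallest entry of $K_\epsilon$. If a word with another index lies within Hamming distance $\delta D$ of $X_0$, then $O_\epsilon\ge(w/2)\kappa^{\delta D}$. For small fixed $\delta$ and large $D$, this exceeds $e^{-\eta D}$. So such a word exists with negligible probability.

By Markov's inequality, we can fix codebooks for which these finitely many failure probabilities and total variation distances are all negligible. Delete every word that has another within distance $\delta D$, and renormalize to obtain $p_{\rm data}$. This removes negligible mass and can only decrease the odds against a surviving word.

Let $A$ consist of the surviving words with $j=0$. The construction does not involve $T$, and claim 1 holds. Moreover, under the true process:

- (a) the law of $(J,X_{t_+})$ is at negligible total variation distance from $w_jm_{j,t_+}(y)$;
- (b) with probability tending to one, $\mathrm{den}_\epsilon(X_\epsilon)=\mathrm{den}_{t_-}(X_{t_-})=X_0$.

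For (b), note that a word with posterior probability above $1/2$ is the argmax in every dimension.

**The one pass sampler.** By (b) and contiguity, with $\mathbb P$-probability tending to one, $\mathrm{den}_\epsilon(X_\epsilon)$ lies in the support and equals $\mathrm{den}_{t_-}(X_{t_-})$. This proves claim 2. It remains to bound $\mathbb P(E)$ for $E=\{\mathrm{den}_{t_-}(X_{t_-})\in A\}$.

Write $\omega=\omega_{0,t_+}(X_{t_+})$. By (a) and (b), $\mathbb Q(E\mid X_{t_+})-\omega\to0$ in $L^1(\mathbb Q)$.

Now compare the laws of the two chains on $[t_-,t_+]$, conditional on $X_{t_+}$. By (4) and (8), their KL divergence averaged over $q_{t_+}$ is $\int_{t_-}^{t_+}\Gamma_t\,dt=O(D^{-1/4})$. Pinsker's inequality then gives $\mathbb P(E\mid X_{t_+})-\omega\to0$ in $\mathbb Q$-probability. By contiguity and boundedness,

$$\mathbb P(E)=\mathbb E_{\mathbb P}\,\omega+o(1).$$

At states typical at time $t_+$, Taylor expansion and $\mu_t(\dot g_t)=-I$ give

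$$\log\frac{m_{\pm1,t_+}}{m_{0,t_+}}=\pm hv_{t_+}-\frac L2+o(1).$$

Consequently $\omega\le\min\{1,\exp(3L/2-h|v_{t_+}|+o(1))\}$ with $\mathbb P$-probability tending to one.

By (a), Lemma 2 applies with $t_D=t_+$. It gives $h|v_{t_+}|\ge h|N_D|-L-o(1)$. Let $N\sim\mathcal N(0,\sigma^2(t_*))$, and bound its density by its maximum. Since $L>1$ and $h\sigma(t_*)=\sqrt{LF(t_*)}$,

$$\limsup_D\mathbb P(E)\le\mathbb E\min\{1,e^{5L/2-h|N|}\}\le\frac{5L+2}{\sqrt{2\pi}\,h\sigma(t_*)}\le3\sqrt{\frac L{F(t_*)}}.$$

Claim 3 follows from (10). ∎

### B.7 Proof of Proposition 4

**(a)** All admissible entries, and $c$, lie in $[1/C,C]$. The row objective in B.1 is therefore uniformly strongly convex, and its excess over the constrained minimum is at least $C^{-1}\ell(\hat R^\star,\hat R^\theta)$. Since $\psi_t\ge q_t/C$, the variable

$$Y=\int_\epsilon^T\ell\big(\hat R^\star_t(X_t,\cdot),\hat R^\theta_t(X_t,\cdot)\big)\,dt$$

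tends to zero in $L^1(\mathbb Q)$. By contiguity, it tends to zero in $\mathbb P$-probability.

Fix $\eta>0$. Let $\mathbb P'$ use $\hat R^\star$ until the running integral reaches $\eta$, and $\hat R^\theta$ afterwards. Then $\|\mathbb P-\mathbb P'\|_{\rm TV}\le\mathbb P(Y\ge\eta)\to0$, while Girsanov's formula gives $\mathrm{KL}(\mathbb P'\|\mathbb P^\theta)\le\eta$. Apply Pinsker's inequality and let $\eta\to0$.

**(b)** By convexity and exponential mixing,

$$\mathrm{KL}(q_{T_D}\|\pi^{\otimes D})\le D\max_a\mathrm{KL}(K_{T_D}(a,\cdot)\|\pi)\to0.$$

The remainder in (8) integrates to $O(T_D/\sqrt D)\to0$. This gives the upper bound in Theorem 1(i).

For fixed $T$, the same calculation shows that the KL divergence from $q_T$ to the sampler's marginal at $T$ has limit superior at most

$$e(T)=\frac12\int_T^\infty\max_a\frac{I_a}{\zeta_a}\,dt.$$

On $[\epsilon,T]$, the sampler is therefore within total variation distance $\sqrt{e(T)/2}+o(1)$ of the chain started from $q_T$. As $T\to\infty$, we have $e(T)\to0$, and (3) increases to a finite limit. The data and constants in Theorem 3 do not depend on $T$. Letting $D\to\infty$ and then $T\to\infty$ transfers Theorems 2 and 3. The lower bound in Theorem 1(i) follows from Theorem 2 as in B.3. ∎
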